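# Testing the Nullspace Property beyond the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard linear and semidefinite tests of the nullspace property cannot certify recovery beyond cardinality $O(\sqrt m)$ on any $m\times n$ matrix with $n\ge 2m$. The test of d'Aspremont and El Ghaoui requires a lifted matrix to be positive semidefinite and bounds the magnitudes of its coefficients. We ask what happens when the matrix of magnitudes must be positive semidefinite too. For each fixed ratio $n/m>2$, the best certified cardinality becomes $\Theta(m^{2/3})$. Up to logarithmic factors, it stays at $m^{2/3}$ until $n=m^{4/3}$, decreases as $m^2/n$ until $n=m^{3/2}$, and equals $\sqrt m$ afterwards. The same limits apply to second-order relaxations built on arbitrary functions of the individual coordinates. When $n/m$ is a constant close enough to one, the new test reaches $m^{1-\epsilon}$.

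## 1 Introduction

Let $A\in\mathbf R^{m\times n}$ with $n>m$. In compressed sensing, one tries to recover a sparse vector $x_0$ by solving

$$\text{minimize } \|x\|_1\quad\text{subject to } Ax=Ax_0. \tag{1}$$

This succeeds for all $x_0$ of cardinality at most $k$ exactly when $\alpha_k<1/2$, where $\alpha_k$ is the largest fraction of the $\ell_1$ norm of a nullspace vector that $k$ coefficients can carry (Donoho and Huo, 2001; Cohen et al., 2009). Computing $\alpha_k$ is NP-hard (Tillmann and Pfetsch, 2014), so in practice one bounds it by a convex relaxation.

Juditsky and Nemirovski (2011) do this with a linear program, and d'Aspremont and El Ghaoui (2011) with a semidefinite one. For $n\ge2m$, neither test certifies more than $k=O(\sqrt m)$ on *any* matrix, and the sparse eigenvalue relaxation of d'Aspremont et al. (2008) has the same limit. The ways around this barrier that we know of change the problem. In d'Aspremont and El Karoui (2010), the recovery condition is replaced by a probabilistic one. The certificates of Barak et al. (2012) concern random subspaces of dimension $O(\sqrt n)$. There are also theorems on particular matrices, such as the expander constructions of Guruswami et al. (2010) and the explicit restricted isometries of Bourgain et al. (2011) and of Kümmerle and Mixon (2026), who reach order $m^{2/3-o(1)}$. These do not give a relaxation that can be run on an arbitrary input. For Gaussian matrices, Ding et al. (2020) give evidence that efficient certification of restricted isometry stops near $\sqrt m$.

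Our question comes from the form of the semidefinite test. It replaces $xx^T$ by a matrix $X\succeq0$, and then bounds the magnitudes $|X_{ij}|$. In the original problem, these magnitudes form the matrix $|x||x|^T$, which is also positive semidefinite. The relaxation forgets this. *Does the square-root barrier survive if we keep it?*

We show that it does not, and we find the limit that replaces it. Define

$$\phi(m,n)=\max\left\{\sqrt m,\ \min\left\{m^{2/3},\frac{m^2}{n}\right\}\right\},$$

and let $k^*(m,n)$ be the largest cardinality that the strengthened test certifies on some $m\times n$ matrix. For $n\ge(2+\delta)m$, Theorems 1 and 2 give

$$\left\lfloor c\,\phi\!\left(\frac{m}{\log(n/m)},\,n\right)\right\rfloor\ \le\ k^*(m,n)\ \le\ C_\delta\,\phi(m,n). \tag{2}$$

The two sides match up to constants when $n/m$ is bounded, and up to $O(\log^2(n/m))$ in general. In particular, the test beats $\sqrt m$ by a power of $m$ when $n\le m^{3/2-\epsilon}$, and by at most a constant factor when $n\ge m^{3/2}$. The upper bound still holds if we lift all functions of the individual coordinates, and not just absolute values.

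The added constraint is a familiar device. Doubly nonnegative relaxations over the $\ell_1$ ball appear in Bomze et al. (2007), and Kim et al. (2022) lift absolute values in sparse PCA. Our contribution is to determine their limits of performance for the nullspace property.

Section 2 recalls the existing test and Section 3 strengthens it. We prove both sides of (2) in Section 4. Section 5 shows that much larger cardinalities can be certified when $n/m$ is close to one.

**Notation.** For a matrix $X$, the absolute value $|X|$ and the order $\le$ are componentwise, $\|X\|_1=\sum_{ij}|X_{ij}|$, and $\langle X,Y\rangle=\mathbf{Tr}(X^TY)$. We write $\mathbf 1$ for the vector of ones. Cardinalities $k$ are positive integers and logarithms are natural.

## 2 Sparse recovery & the semidefinite test

Writing

$$\mathcal F_k=\{(x,y)\in\mathbf R^{2n}:\ \|x\|_1\le1,\ \|y\|_\infty\le1,\ \|y\|_1\le k\},$$

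we have $\alpha_k=\max\{y^Tx: Ax=0,\ (x,y)\in\mathcal F_k\}$. Since $n>m$, some nonzero nullspace vector has cardinality at most $m+1$, so $\alpha_k=1$ for $k>m$.

We use two symmetric matrix variables,

$$\Gamma=\begin{pmatrix}X&Z^T\\Z&Y\end{pmatrix},\qquad \bar\Gamma=\begin{pmatrix}\bar X&\bar Z^T\\\bar Z&\bar Y\end{pmatrix}.$$

The first stands for the outer product of $(x,y)$ with itself, and the second holds slack variables for its magnitudes. The tightest relaxation in d'Aspremont and El Ghaoui (2011), their program (13), is equivalent to

$$\begin{array}{ll}
\text{maximize}&\mathbf{Tr}(Z)\\
\text{subject to}&AXA^T=0,\quad \Gamma\succeq0,\\
&|\Gamma|\le\bar\Gamma,\quad \mathbf{diag}(\bar\Gamma)=\mathbf{diag}(\Gamma),\quad\|\bar X\|_1\le1,\\
&\sum_i\bar Y_{ij}\le kt_j,\quad \bar Y_{ij}\le t_j,\quad \mathbf 1^Tt\le k,\quad t\le\mathbf 1,\\
&\sum_i\bar Z_{ij}\le kr_j,\quad \bar Z_{ij}\le r_j,\quad \mathbf 1^Tr\le1,
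\end{array}\tag{3}$$

where $r,t\in\mathbf R^n$ are also variables and $i,j=1,\dots,n$. We write $SDP_k$ for its value. Their Section 4.2, which follows an argument of Nemirovski, shows that $SDP_k\ge1/2$ when $n\ge2m$ and $k\ge\sqrt{2m}$.

## 3 Doubly Nonnegative Relaxation

We let $DNN_k$ be the value of (3) with the single additional constraint

$$\bar\Gamma\succeq0. \tag{4}$$

The program keeps its variables and gains one linear matrix inequality of size $2n$.

One could go on to lift $\sqrt{|x_i|}$, the sign of $y_i$, or any other function of one coordinate. The following idealized relaxation includes all these choices. Call a function on $\mathbf R^{2n}$ *additive* if it has the form $\sum_if_i(x_i,y_i)$, with arbitrary $f_i$. Let $\mathcal V$ be the span of all functions of the form $h(x_i,y_i,x_j,y_j)$. This space contains the product of any two additive functions.

**Definition 1.** $ADD_k$ is the supremum of $\tilde{\mathbf E}[y^Tx]$ over linear functionals $\tilde{\mathbf E}$ on $\mathcal V$ such that $\tilde{\mathbf E}[1]=1$, $\tilde{\mathbf E}\|Ax\|_2^2=0$, and

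- (i) $\tilde{\mathbf E}[f^2]\ge0$ for every additive $f$;
- (ii) $\tilde{\mathbf E}[h]\ge0$ for every $h(x_i,y_i,x_j,y_j)$ that is nonnegative on $\mathcal F_k$;
- (iii) $\tilde{\mathbf E}[fg]\ge0$ for all additive $f,g$ that are nonnegative on $\mathcal F_k$.

Condition (iii) multiplies constraints in the manner of Sherali and Adams (1990). We use $ADD_k$ only to prove limits of performance.

**Lemma 1.** *We have $\alpha_k\le ADD_k\le DNN_k\le SDP_k$. Moreover, every feasible point of (3)–(4) satisfies*

$$\mathbf{Tr}(Z)\le\sqrt{k\,\mathbf{Tr}(X)}. \tag{5}$$

**Proof.** Evaluation at a point of $\mathcal F_k$ with $Ax=0$ is an admissible functional, which gives the first inequality. The third is immediate.

For the second, apply $\tilde{\mathbf E}$ to the outer products of $(x,y)$ and of $(|x|,|y|)$ to get $\Gamma$ and $\bar\Gamma$, and set $r=\tilde{\mathbf E}|x|$, $t=\tilde{\mathbf E}|y|$. The two matrices have the same diagonal and are positive semidefinite by (i). Hence $\mathbf{Tr}(AXA^T)=0$ implies $AXA^T=0$. Condition (ii) gives $|\Gamma|\le\bar\Gamma$. The other constraints follow from (iii), applied to pairs among $1$, $|x_j|$, $|y_j|$, $1-|y_i|$, $1\pm\|x\|_1$ and $k-\|y\|_1$.

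Finally, (4) gives $Z_{ii}\le\bar Z_{ii}\le\sqrt{X_{ii}Y_{ii}}$. Since $\mathbf{Tr}(Y)\le\mathbf 1^Tt\le k$, the Cauchy–Schwarz inequality yields (5). ∎

## 4 Certificates & Limits of Performance

We first build matrices on which the new test succeeds. We then produce, for an arbitrary matrix, feasible points that make it fail.

### 4.1 Certificates

Suppose that $A$ has unit columns and coherence $\mu=\max_{i\ne j}|A_i^TA_j|$. A feasible point satisfies $0=\langle A^TA,X\rangle\ge\mathbf{Tr}(X)-\mu$, so

$$DNN_k\le\sqrt{k\mu}. \tag{6}$$

When $n\ge2m$, the coherence is at least of order $m^{-1/2}$, so this argument stops at $\sqrt m$. Constraint (4) lets us work with a *one-sided* bound on inner products, which can be much smaller.

**Lemma 2.** *Suppose that $e_1,\dots,e_n\in\mathbf R^d$ split into $L$ orthonormal families, and that $e_i^Te_j\le\beta$ for all $i\ne j$, with $\beta>0$. For every integer $J\ge8\log(2L)$, there is a matrix $A\in\mathbf R^{Jd\times n}$ such that $DNN_k\le\sqrt{2\beta k}$ for all $k$.*

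**Proof.** Pick $g_1,\dots,g_L\in\{\pm J^{-1/2}\}^J$ with $|g_b^Tg_{b'}|\le1/2$ for $b\ne b'$. A greedy choice works: by Hoeffding's inequality, each chosen vector excludes a fraction at most $2e^{-J/8}\le1/L$ of the candidates.

If $e_i$ belongs to family $b$, set $A_i=e_i\otimes g_b$. Let $E\succeq0$ be the Gram matrix of the $e_i$. Since $E_{ij}=0$ for distinct members of one family, we have for all $i\ne j$

$$|A_i^TA_j|\le\tfrac12|E_{ij}|\le\beta-\tfrac12E_{ij}.$$

Any feasible point of (3)–(4) therefore satisfies

$$\begin{aligned}
0=\langle A^TA,X\rangle&\ge\mathbf{Tr}(X)-\sum_{i\ne j}\left(\beta-\tfrac12E_{ij}\right)\bar X_{ij}\\
&\ge\mathbf{Tr}(X)-\beta+\tfrac12\left(\langle E,\bar X\rangle-\mathbf{Tr}(X)\right).
\end{aligned}$$

Constraint (4) gives $\langle E,\bar X\rangle\ge0$. Hence $\mathbf{Tr}(X)\le2\beta$, and (5) concludes the proof. ∎

Neither this proof nor that of (5) uses $\Gamma\succeq0$. The lemma thus remains true if the semidefinite constraint in (3) is simply moved from $\Gamma$ to $\bar\Gamma$.

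Large systems of vectors with $\beta$ of order $d^{-2/3}$ go back to Sidelnikov (1971), and to the configurations that Cameron et al. (1978) obtain from elliptic quadrics. We need a version that splits into orthonormal bases and has a free parameter. The one below uses an elliptic quadric with one coordinate restricted to an additive subgroup, in the spirit of Denniston (1969).

**Lemma 3.** *Let $q\ge2$ and $1\le h\le q$ be powers of two. There are $q$ orthonormal bases of $\mathbf R^{hq^2}$ such that vectors from different bases have inner product at most $2/(hq)$.*

**Proof.** Let $\psi(a)=(-1)^{\mathrm{tr}(a)}$ be the canonical additive character of $\mathbf F_q$. For $c,z\in\mathbf F_{q^2}$, write $N(z)=z^{q+1}$ and $[c,z]=c^qz+cz^q$, both of which lie in $\mathbf F_q$. The norm $N$ takes each nonzero value $q+1$ times. For nonzero $\lambda\in\mathbf F_q$, this gives $\sum_z\psi(\lambda N(z))=1-(q+1)=-q$. In characteristic two,

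$$\lambda N(z)+[c,z]=\lambda N(z+c/\lambda)+N(c)/\lambda,$$

and so

$$\sum_{z\in\mathbf F_{q^2}}\psi\big(\lambda N(z)+[c,z]\big)=-q\,\psi\big(N(c)/\lambda\big). \tag{7}$$

Let $H\subset\mathbf F_q$ be an additive subgroup of order $h$, and let $H^\perp=\{a:\psi(au)=1\text{ for all }u\in H\}$. Choose an additive complement $H'$ of $H^\perp$, so that $|H'|=h$. Put $u^*=u$ for $u\ne0$, and $0^*=1$. For $a\in H'$, $b\in\mathbf F_q$ and $c\in\mathbf F_{q^2}$, define a unit vector indexed by $(u,z)\in H\times\mathbf F_{q^2}$ by

$$e_{a,b,c}(u,z)=\frac1{q\sqrt h}\,\psi\left(au+\frac{bN(z)}{u^*}+[c,z]\right).$$

For fixed $b$, these are the normalized characters of $H\times\mathbf F_{q^2}$, multiplied by a common sign pattern. They form an orthonormal basis.

Now take two vectors whose parameters differ by $(a,b,c)$ with $b\ne0$, and let $s=N(c)/b$. By (7), their inner product is

$$-\frac1{hq}\sum_{u\in H}\psi(au+su^*)=\frac1{hq}\left(1-\psi(s)-\sum_{u\in H}\psi\big((a+s)u\big)\right).$$

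The last sum equals $0$ or $h$, so the inner product is at most $2/(hq)$. ∎

For example, $L=h=q$ gives an explicit matrix with $O(q^3\log q)$ rows and $q^4$ columns, on which the test certifies every $k<q^2/16$. Adjusting the parameters covers all shapes.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $n\ge2m$, some $A\in\mathbf R^{m\times n}$ satisfies $DNN_k<1/2$ for every*

$$k\le c\,\phi\left(\frac m{\log(n/m)},\,n\right).$$

**Proof.** We may assume that $m$ is large, since for small $c$ the claim is otherwise empty. Let $J=\lceil200\log(n/m)\rceil$ and $d=m/J$. It suffices to certify all $k$ up to a constant multiple of $\phi(d,n)$.

Put $M=\min\{d^{2/3},d^2/n\}$, and let $q$ be the least power of two with $q\ge\max\{d^{1/3},2n/d\}$. Then $d/q>M/4$.

*The construction, when $q^2\le d$.* Choose a power of two $h$ with $d/2<hq^2\le d$. We have $h\le q$ because $q^3\ge d$. The integer $L=\lceil n/(hq^2)\rceil$ is at most $\lceil2n/d\rceil$, so $L\le q$ and $L\le3Jn/m$. Since $J\ge128$,

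$$8\log(2L)\le8\log(6J)+8\log(n/m)\le J.$$

Take $n$ vectors from $L$ of the bases in Lemma 3, apply Lemma 2, and add zero rows to reach $m$ rows. We get $DNN_k\le\sqrt{4k/(hq)}$, where $hq>d/(2q)>M/8$. This certifies every $k\le M/128$.

*The case $n<m^{5/4}$.* For large $m$ we have $2n/d\le d^{1/3}$. It follows that $q^2\le d$ and $M=d^{2/3}=\phi(d,n)$, so the construction applies and proves the claim.

*The case $n\ge m^{5/4}$.* Here $\log n\le5\log(n/m)$. By Hoeffding's inequality and a union bound, some matrix with entries $\pm m^{-1/2}$ has coherence at most $2\sqrt{(\log n)/m}$. By (6), the test certifies every $k\le\sqrt d/2$ on it. If $q^2\le d$, we take the better of the two matrices. If $q^2>d$, then $M<4d/q<4\sqrt d$, and this second matrix suffices. ∎

### 4.2 Performance

The proof of the $\sqrt m$ barrier takes $X$ proportional to a projector onto the nullspace. To satisfy (4), we must also dominate this projector by a positive semidefinite matrix with the same diagonal. We first rescale the columns so that the diagonal is large everywhere. The next lemma is a form of the reweighting result of Cohen et al. (2015).

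**Lemma 4.** *Let $A\in\mathbf R^{m\times n}$ and $0<\tau<1$. There exist a diagonal matrix $0\preceq W\preceq I$ and a matrix $0\preceq\Pi\preceq I$ such that*

$$AW(I-\Pi)=0,\qquad\max_i\Pi_{ii}\le\tau,\qquad\mathbf{Tr}\big(W(I-\Pi)W\big)\ge n-m/\tau.$$

**Proof.** For $\eta>0$, maximize $\tau\sum_is_i-\log\det(A\,\mathbf{diag}(e^s)A^T+\eta I)$ over $s\le0$. The objective is at most $\tau\sum_is_i-m\log\eta$, so the maximum is attained. At a maximizer, set

$$W=\mathbf{diag}(e^{s/2}),\qquad\Pi=WA^T(AW^2A^T+\eta I)^{-1}AW.$$

A singular value decomposition of $AW$ shows that $0\preceq\Pi\preceq I$, $\mathbf{Tr}(\Pi)\le m$, and $AW(I-\Pi)$ has spectral norm at most $\sqrt\eta/2$.

The optimality conditions say that $\Pi_{ii}\le\tau$, with equality on $S=\{i:s_i<0\}$. Thus $|S|\le m/\tau$, and

$$\mathbf{Tr}\big(W(I-\Pi)W\big)\ge\sum_{i\notin S}(1-\Pi_{ii})\ge n-|S|-(m-\tau|S|)\ge n-m/\tau.$$

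Any limit point of $(W,\Pi)$ as $\eta\to0$ has the required properties. ∎

Call $V$ a *majorant* of $\Pi$ if $V\succeq0$ and $V_{ij}\ge|\Pi_{ij}|$ for all $i\ne j$. The function $\phi$ comes from two choices of majorant. The exponent $2/3$ produced by the second also appears in the bounds of Balla (2023) on spherical codes.

**Lemma 5.** *Let $n\ge2$, $0<\tau\le1/2$ and $0\preceq\Pi\preceq I$, with $\Pi_{ii}\le\tau$ for all $i$.*

*(a) There is a majorant with diagonal at most $1/2$ and column sums at most $\max\{2n\tau^2,\sqrt{n\tau}\}$.*

*(b) For every $\gamma>0$, there is a majorant with diagonal at most $1/2+\gamma$ and column sums at most $(1/2+\tau/\gamma)^2+\gamma n$.*

**Proof.** Since $\Pi^2\preceq\Pi$, we have $\sum_j\Pi_{ij}^2\le\Pi_{ii}\le\tau$.

For (a), let $\lambda=\min\{1/(2\tau^2),\sqrt{n/\tau}\}\ge2$ and

$$V_{ij}=\tfrac12\left(\lambda\Pi_{ij}^2+\lambda^{-1}\right)\ge|\Pi_{ij}|.$$

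The Schur product theorem gives $V\succeq0$. The diagonal is at most $(\lambda\tau^2+1/\lambda)/2\le1/2$, and the column sums are at most $(\lambda\tau+n/\lambda)/2\le n/\lambda$.

For (b), let $B_{ij}=|\Pi_{ij}|$ if $i\ne j$ and $|\Pi_{ij}|>\gamma$, and $B_{ij}=0$ otherwise. Then

$$V=(I/2+B)^2+\gamma\mathbf 1\mathbf 1^T=I/4+B+B^2+\gamma\mathbf 1\mathbf 1^T$$

is a majorant. The bound on the diagonal follows from $(B^2)_{ii}\le\Pi_{ii}-\Pi_{ii}^2\le1/4$. The bound on column sums follows from $\sum_iB_{ij}\le\sum_i\Pi_{ij}^2/\gamma\le\tau/\gamma$. ∎

We now turn a majorant into a functional satisfying Definition 1. The functional imitates a random vector whose coordinates each take only three values. On three values, every function is an affine combination of the sign and the magnitude, which is why other liftings cannot exclude it.

**Lemma 6.** *Let $0<\epsilon<1/2$. Suppose that a diagonal matrix $0\preceq W\preceq I$ and a matrix $0\preceq\Pi\preceq I$ satisfy*

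$$AW(I-\Pi)=0,\qquad\max_i\Pi_{ii}\le\tfrac12-\epsilon,\qquad\mathbf{Tr}\big(W(I-\Pi)W\big)\ge\epsilon n.$$

*If $\Pi$ has a majorant $V$ with diagonal at most $(1+\epsilon)/2$ and column sums at most $\kappa$, then $ADD_k\ge1/2$ for all $k\ge54(1+\kappa)/\epsilon^2$.*

**Proof.** We may assume $k<n$, since otherwise $\alpha_k=1$.

*Step 1: points of $\mathcal F_k$.* Let $\omega_i=W_{ii}\sqrt{1-\Pi_{ii}}\in[0,1]$ and $\Omega=\sum_i\omega_i$, so that $\Omega\ge\sum_i\omega_i^2\ge\epsilon n$. Set

$$\ell=\lceil\epsilon n/4\rceil,\qquad K=\lceil8(1+\kappa)\rceil,\qquad p=\frac{3K}{4\ell}.$$

Sort the indices by decreasing $\omega_i$ and cut them into consecutive groups $I_1,\dots,I_G$ of size $\ell$, the last possibly smaller. From $K\le9(1+\kappa)$, $G\le5/\epsilon$ and $n>k\ge54(1+\kappa)/\epsilon^2$, we get

$$GK\le k,\qquad\ell\le\Omega/2,\qquad p\le\epsilon/2.$$

For $\xi\in\{0,\pm1\}^n$, define $\sigma_g(\xi)=K-\sum_{i\in I_g}|\xi_i|$, and let $\Xi$ be the set where all $\sigma_g\ge0$. The largest weight in each group after the first is at most the average weight in the preceding group. Hence every $\xi\in\Xi$ satisfies

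$$\sum_i\omega_i|\xi_i|\le K\left(1+\frac\Omega\ell\right)\le\frac{3K\Omega}{2\ell}=2p\Omega.$$

The substitution

$$x_i=\frac{\omega_i\xi_i}{2p\Omega},\qquad y_i=\xi_i \tag{8}$$

therefore maps $\Xi$ into $\mathcal F_k$.

*Step 2: the functional.* Let $R\succeq0$ be the matrix $I-\Pi$ rescaled symmetrically to have unit diagonal. Let

$$\bar R=\frac{V}{1/2+\epsilon}+p\mathbf 1\mathbf 1^T+\Delta,$$

where $\Delta$ is diagonal and chosen so that $\bar R_{ii}=1$. We have $\Delta\succeq0$, because $(1/2+\epsilon)(1-p)\ge(1+\epsilon)/2$. It follows that

$$\bar R\succeq p\mathbf 1\mathbf 1^T,\qquad\max\{p,|R_{ij}|\}\le\bar R_{ij}\le1,\qquad\sum_{j\in I_g}\bar R_{ij}\le2\kappa+p\ell+1\le K. \tag{9}$$

After the substitution (8), each function in $\mathcal V$ becomes a polynomial of degree at most two in $(\xi,|\xi|)$. We define $\tilde{\mathbf E}$ by $\tilde{\mathbf E}[1]=1$ and

$$\tilde{\mathbf E}[\xi]=0,\quad\tilde{\mathbf E}|\xi|=p\mathbf 1,\quad\tilde{\mathbf E}[\xi\xi^T]=pR,\quad\tilde{\mathbf E}\big[|\xi||\xi|^T\big]=p\bar R,\quad\tilde{\mathbf E}\big[\xi|\xi|^T\big]=0.$$

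These values respect $\xi_i^2=|\xi_i|^2=|\xi_i|$ and $\xi_i|\xi_i|=\xi_i$, which span the linear relations among these monomials on $\{0,\pm1\}^n$. So $\tilde{\mathbf E}$ is well defined.

The matrix $\tilde{\mathbf E}[xx^T]$ is a multiple of $W(I-\Pi)W$, hence $\tilde{\mathbf E}\|Ax\|_2^2=0$. Also, $\tilde{\mathbf E}[y^Tx]=1/2$. It remains to check conditions (i)–(iii).

*Step 3: conditions (i) and (ii).* An additive function becomes $f=a+b^T\xi+c^T(|\xi|-p\mathbf 1)$, and

$$\tilde{\mathbf E}[f^2]=a^2+p\,b^TRb+p\,c^T(\bar R-p\mathbf 1\mathbf 1^T)c\ge0.$$

For $i\ne j$ and $s,s'\in\{\pm1\}$, consider the indicators that $(\xi_i,\xi_j)$ equals $(s,s')$, $(s,0)$ and $(0,0)$. Their values under $\tilde{\mathbf E}$ are

$$\tfrac p4(\bar R_{ij}+ss'R_{ij}),\qquad\tfrac p2(1-\bar R_{ij}),\qquad1-2p+p\bar R_{ij},$$

which are nonnegative by (9). Since $K\ge2$, all nine values of $(\xi_i,\xi_j)$ occur in $\Xi$. A function as in (ii) is thus a nonnegative combination of such indicators.

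*Step 4: condition (iii).* We claim that an additive $f=\sum_if_i(\xi_i)$ which is nonnegative on $\Xi$ can be written on $\{0,\pm1\}^n$ as

$$f=\sum_g\lambda_g\sigma_g+\sum_ih_i(\xi_i),\qquad\lambda_g\ge0,\quad h_i\ge0. \tag{10}$$

Let $d_i=f_i(0)-\min\{f_i(1),f_i(-1)\}$. Take $\lambda_g$ to be the positive part of the $(K+1)$-th largest $d_i$ in $I_g$, or zero if $|I_g|\le K$. We can minimize $f-\sum_g\lambda_g\sigma_g$ over $\{0,\pm1\}^n$ one coordinate at a time. Some minimizer has at most $K$ nonzero entries in each group, and exactly $K$ when $\lambda_g>0$. The minimum is therefore a value of $f$ on $\Xi$, and is nonnegative. Subtracting from each coordinate function its minimum gives (10).

By (10) and (ii), we only need to check the products of $\sigma_g$ with $\sigma_{g'}$ and with the indicators $(|\xi_i|\pm\xi_i)/2$ and $1-|\xi_i|$. We have $\tilde{\mathbf E}[\sigma_g]=K-p|I_g|\ge0$ and $\tilde{\mathbf E}[\sigma_g\xi_i]=0$. By (9),

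$$0\le\tilde{\mathbf E}\big[\sigma_g|\xi_i|\big]=p\Big(K-\sum_{j\in I_g}\bar R_{ij}\Big)\le p\,\tilde{\mathbf E}[\sigma_g],$$

which settles the indicators. Finally,

$$\tilde{\mathbf E}[\sigma_g\sigma_{g'}]=\tilde{\mathbf E}[\sigma_g]\,\tilde{\mathbf E}[\sigma_{g'}]+p\sum_{i\in I_g,\ j\in I_{g'}}(\bar R_{ij}-p)\ge0.\qquad∎$$

These three lemmas give the upper bound in (2).

**Theorem 2.** *For every $\delta>0$ there is a constant $C_\delta$ such that every $A\in\mathbf R^{m\times n}$ with $n\ge(2+\delta)m$ satisfies*

$$DNN_k\ge ADD_k\ge1/2\qquad\text{for all }k\ge C_\delta\,\phi(m,n).$$

**Proof.** Define $\epsilon\in(0,1/4)$ by $1/(2+\delta)=1/2-2\epsilon$. Since $\alpha_k=1$ for $k>m$, we may assume $m\ge\epsilon^{-3}$. Let $\tau=m/((1-\epsilon)n)$, so that

$$\tau\le\tfrac12-\epsilon,\qquad n\tau\le2m,\qquad n-m/\tau=\epsilon n.$$

Lemma 4 provides $W$ and $\Pi$ as required in Lemma 6.

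Lemma 5(a) gives a majorant with $\kappa\le\max\{8m^2/n,\sqrt{2m}\}$. Lemma 5(b), with $\gamma=\tau m^{-1/3}\le\epsilon/2$, gives one with

$$\kappa\le(1/2+m^{1/3})^2+2m^{2/3}\le5m^{2/3}.$$

Both have diagonal at most $(1+\epsilon)/2$. The better of the two has $\kappa\le8\phi(m,n)$, and Lemma 6 concludes the proof. ∎

Lemma 6 also tells us which matrices can benefit from (4). Let $n\ge(2+\delta)m$ and let $A$ be a tight frame with unit columns and coherence $\mu$. Taking $W=I$, $\Pi=(m/n)A^TA$ and $V=(m\mu/n)\mathbf 1\mathbf 1^T$ shows that the test stops at $k=O_\delta(1+m\mu)$. Such a frame can therefore be certified at order $m^{2/3}$ only if its coherence is $\Omega(m^{-1/3})$, far above the optimal order $m^{-1/2}$.

## 5 Nearly Square Matrices

Theorem 2 needs some lower bound on $n/m$. When the nullspace has small but still proportional dimension, the new test comes arbitrarily close to the optimal exponent.

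We use Weil's bound (Lidl and Niederreiter, 1997, Theorem 5.38). If $q$ is a power of two, $\psi$ is the canonical additive character of $\mathbf F_q$, and $f\in\mathbf F_q[z]$ has odd degree $D$, then $|\sum_{z\in\mathbf F_q}\psi(f(z))|\le(D-1)\sqrt q$.

**Theorem 3.** *For every integer $\ell\ge2$ there is a $\delta>0$ with the following property. For every large enough power of two $q$, there is a matrix $A$ made of $m\le(1-\delta)n$ rows of the Walsh–Hadamard matrix of order $n=q^\ell$ such that*

$$DNN_k<1/2\qquad\text{for all }k<\tfrac12\,n^{1-1/(2\ell)}.$$

*On the same matrix, $SDP_k\ge1$ for all $k\ge\sqrt{n/\delta}$.*

**Proof.** Index the coordinates by $\mathbf F_q^\ell$ and let $v(z)=(z,z^3,\dots,z^{2\ell-1})$. Given signs $s(z)$ for $z\ne0$, define a symmetric matrix $S$ by $S_{ij}=s(z)$ if $i+j=v(z)$ with $z\neq0$, and $S_{ij}=0$ otherwise.

The characters $\chi_a(i)=\psi(a\cdot i)$ are eigenvectors of both $S$ and $|S|$. The eigenvalue of $|S|$ is $q-1$ for $a=0$. For $a\ne0$, it is at most $(2\ell-2)\sqrt q$ by Weil's bound. Hence

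$$|S|\preceq(2\ell-2)\sqrt q\,I+\frac qn\mathbf 1\mathbf 1^T.$$

If the signs are chosen at random, each eigenvalue of $S$ is a sum of $q-1$ independent uniform signs. Let $2\delta$ be the probability that a standard Gaussian variable exceeds $2\ell$. For large $q$, the central limit theorem shows that each eigenvalue is at least $2\ell\sqrt q$ with probability at least $\delta$. Fix signs for which $\lceil\delta n\rceil$ characters have such an eigenvalue, and let the remaining characters be the rows of $A$.

For a feasible point of (3)–(4), the range of $X\succeq0$ lies in the span of the selected characters. Therefore

$$2\ell\sqrt q\,\mathbf{Tr}(X)\le\langle S,X\rangle\le\langle|S|,\bar X\rangle\le(2\ell-2)\sqrt q\,\mathbf{Tr}(X)+\frac qn.$$

Thus $\mathbf{Tr}(X)\le\sqrt q/(2n)$, and (5) proves the first claim.

For the second, we adapt the projector argument of d'Aspremont and El Ghaoui (2011), and may assume $k\le n$. The projector $Q$ onto the nullspace has constant diagonal $\delta'\ge\delta$. Its entries are at most $\delta'$ in magnitude, and its columns have $\ell_1$ norm at most $\sqrt{n\delta'}$. For $k\ge\sqrt{n/\delta}$, the point

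$$Y=\frac{k}{n\delta'}Q,\quad Z=\frac Yk,\quad X=\frac Y{k^2},\quad\bar\Gamma=|\Gamma|,\quad t=\frac kn\mathbf 1,\quad r=\frac1n\mathbf 1$$

is then feasible in (3), with $\mathbf{Tr}(Z)=1$. ∎

## 6 Conclusion & Directions for Further Research

One additional linear matrix inequality, on slack variables that the semidefinite test already uses, raises its limit from $\sqrt m$ to $\Theta(m^{2/3})$ at every fixed ratio $n/m>2$. The gain disappears at $n=m^{3/2}$, and no relaxation covered by Definition 1 improves these exponents. Like the original barrier, these results concern the best matrix of each shape. We claim no gain on Gaussian matrices, and our constants are too weak to matter in small dimensions.

Two gaps remain. We do not know whether the logarithm in (2) is necessary when $n/m$ is unbounded. We also have not determined the exponent for fixed $1<n/m\le2$. It is at least $2/3$, by deleting columns in Theorem 1, and tends to one as $n/m\to1$ by Theorem 3. It would be interesting to know whether it leaves $2/3$ exactly at $n=2m$.
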